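# A Short Proof of 2-Competitiveness for Online Convex Optimization With Switching Costs on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm on the real line receives nonnegative convex functions $f_1,f_2,\dots$. After seeing $f_t$ it selects a point $x_t$ and is charged $|x_t-x_{t-1}|+f_t(x_t)$. Bansal, Gupta, Krishnaswamy, Pruhs, Schewior and Stein showed that this problem has a deterministic 2-competitive algorithm. We give a short, self-contained proof of their theorem, with no smoothness assumption and no additive constant. The algorithm plays half the difference of two offline optimal values, which is Sellke's functional Steiner point in dimension one. The new step is the bound on the function costs, which we obtain from one supporting line and the fact that a concave function lies above its chord.

**Keywords and phrases** Online algorithms, competitive analysis, convex function chasing

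## 1 Introduction

In *Online Convex Optimization with Switching Costs* (OCO), an algorithm starts at a given point of the real line, which we take to be $x_0=0$. At each time $t=1,2,\dots$ it is shown a convex function $f_t:\mathbb R\to[0,\infty)$ and then chooses $x_t\in\mathbb R$. It pays the *move cost* $M_t=|x_t-x_{t-1}|$ and the *hit cost* $H_t=f_t(x_t)$.

A *path* is a real sequence $y=(y_0,y_1,\dots)$ with $y_0=0$. Its cost up to time $t$ is
$$C_t(y)=\sum_{i=1}^t\bigl(|y_i-y_{i-1}|+f_i(y_i)\bigr),$$
and the offline optimum is $\mathrm{OPT}_t=\inf_y C_t(y)$. An algorithm is *$c$-competitive* if $C_T(x)\le c\cdot\mathrm{OPT}_T$ for every input and every $T$.

### 1.1 Motivation and Related Results

The problem models a data center that adjusts its number of active servers to a changing load. Lin et al. [8] studied it in this setting and gave a 3-competitive algorithm. Bansal et al. [5] lowered the ratio to 2, which is optimal [3, 1]. They maintain a probability density that is updated using $f_t''$, evaluate the change of a potential containing a double integral, and derandomize by taking the mean. Their proof treats smooth functions, and they outline the changes needed in other cases.

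Andrew et al. [2] proposed the randomized algorithm RBG, which minimizes the work function plus a random bias. According to [5], the original claim that RBG is 2-competitive was withdrawn. The arXiv version of [2] states it again, and bounds the expected move cost and hit cost separately by the optimum.

The simplest earlier proof that we know is the case $d=1$ of Sellke's theorem [10] that convex functions in a $d$-dimensional normed space can be chased with ratio $d+1$. (Steiner points were used for nested convex bodies in [6], and concurrently for general convex bodies in [4].) Sellke follows the *functional Steiner point* of the work function and needs two formulas for it. The first uses values of the conjugate of the work function, and gives the move bound immediately. The second writes the point as an average of minimizers of linearly perturbed problems. To bound the hit cost, he passes to continuous time, applies Jensen's inequality to this average, and computes the time derivative of the conjugate for almost every perturbation.

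### 1.2 Our Results

**A Short Proof.** In Section 2 we prove the main theorem of [5] in the following form.

▶ **Theorem 1.1.** *There is a deterministic online algorithm $\mathcal S$ such that, for all convex $f_1,\dots,f_T:\mathbb R\to[0,\infty)$,*
$$\sum_{t=1}^T M_t\le \mathrm{OPT}_T\qquad\text{and}\qquad\sum_{t=1}^T H_t\le \mathrm{OPT}_T .$$
*In particular, $\mathcal S$ is 2-competitive.*

The proof rests on one inequality, which says what can be deduced from a line lying below $f_t$. The zero line gives the move bound, and a supporting line at $x_t$ gives the hit bound. Section 2.1 extends the theorem to lower semicontinuous convex functions that are infinite at some, but not all, points.

**What Is New.** The point played by $\mathcal S$, the two potentials, the move bound and the final comparison with the optimum are those of [10] for $d=1$. Our contribution is the proof of the hit bound, which is the hard half there.

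That half no longer needs the second formula for the Steiner point, which on the line says that minimizers of the perturbed problems exist and give the derivative of the conjugate almost everywhere. It also needs no time derivative, no reduction to continuous time and no use of Jensen's inequality. We work only with optimal *values*, and differentiate nothing.

The ingredients are familiar. Replacing $f_t$ by a supporting line is standard in online learning, and appears in [10] in a remark on first-order information. Lemma 2.1 is the easy direction of the rule for the conjugate of a sum [9], and Lemma 2.2 is an instance of the bathtub principle [7]. We prove both directly.

**The Same Algorithm.** Section 3, which is not needed for the theorem, checks that $\mathcal S$ plays the mean of the distribution maintained in [5]. Our proof therefore analyzes the deterministic algorithm of that paper.

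## 2 The Algorithm $\mathcal S$ and its Analysis

For $s\in\mathbb R$, let $L_t(s)$ be the offline optimum when the final position carries a price $s$:
$$L_t(s)=\inf_y\,\bigl(C_t(y)+s\,y_t\bigr).$$
As an infimum of affine functions of $s$, the function $L_t:\mathbb R\to[-\infty,\infty)$ is concave. It is finite on $[-1,1]$ because $C_t(y)\ge|y_t|$, and $L_0=0$. The algorithm is given in Figure 1. Its formula is also valid at time $0$.

> On receiving $f_t$:
>
> (i) Compute $L_t(1)$ and $L_t(-1)$.
>
> (ii) Move to $x_t=\tfrac12\bigl(L_t(1)-L_t(-1)\bigr)$.

■ **Figure 1** The algorithm $\mathcal S$.

Thus $x_t$ is the slope of the chord of $L_t$ over $[-1,1]$. Concretely, $L_t(1)$ is the optimal cost when moving right costs double and moving left is free, and $L_t(-1)$ is the reverse.

We use the two potentials
$$\Phi_t=\tfrac12\bigl(L_t(1)+L_t(-1)\bigr),\qquad \Psi_t=\tfrac12\int_{-1}^1L_t(s)\,ds ,$$
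and show that at every time $t\ge1$,
$$M_t\le\Phi_t-\Phi_{t-1}\qquad\text{and}\qquad H_t\le\Psi_t-\Psi_{t-1}.\tag{1}$$

This suffices. For every path $y$ we have $L_T(s)\le C_T(y)+s\,y_T$, and the last term averages to zero both over $s=\pm1$ and over $s\in[-1,1]$. Hence $\Phi_T$ and $\Psi_T$ are at most $\mathrm{OPT}_T$. Since $\Phi_0=\Psi_0=0$, summing (1) gives Theorem 1.1.

The first lemma says that a line below $f_t$ shifts the graph of $L_{t-1}$ to a lower bound on $L_t$. The second says what such a shift does to an average.

▶ **Lemma 2.1.** *If $f_t(z)\ge a+gz$ for all $z$, then $L_t(s-g)\ge L_{t-1}(s)+a$ for all $s\in[-1,1]$.*

**Proof.** For every path $y$,
$$
\begin{aligned}
C_t(y)+(s-g)y_t&=C_{t-1}(y)+\bigl(|y_t-y_{t-1}|+s\,y_t\bigr)+\bigl(f_t(y_t)-g\,y_t\bigr)\\
&\ge C_{t-1}(y)+s\,y_{t-1}+a ,
\end{aligned}
$$
where the inequality uses $|s|\le1$. Take the infimum over $y$. ◀

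▶ **Lemma 2.2.** *If $L_t$ is finite on $[-1-g,\,1-g]$, then*
$$\Psi_t\ge \tfrac12\int_{-1}^1L_t(s-g)\,ds+g\,x_t .$$

**Proof.** Let $\ell$ be the affine function that agrees with $L_t$ at $\pm1$, so that $\ell$ has slope $x_t$. By concavity, $L_t-\ell$ is nonnegative on $[-1,1]$ and nonpositive elsewhere. Its integral over $[-1,1]$ is therefore at least its integral over any other interval. In particular,
$$\int_{-1}^1\bigl(L_t(s)-\ell(s)\bigr)\,ds\ \ge\ \int_{-1}^1\bigl(L_t(s-g)-\ell(s-g)\bigr)\,ds .$$
Substitute $\ell(s-g)=\ell(s)-g\,x_t$, cancel the integrals of $\ell$, and divide by 2. ◀

We now prove the two inequalities in (1).

**Move cost.** Since $f_t\ge0$, Lemma 2.1 with $a=g=0$ shows that the increments $\delta_\pm=L_t(\pm1)-L_{t-1}(\pm1)$ are nonnegative. Hence
$$M_t=\tfrac12|\delta_+-\delta_-|\le\tfrac12(\delta_++\delta_-)=\Phi_t-\Phi_{t-1}.$$

**Hit cost.** Let $a+gz$ be a supporting line of $f_t$ at $x_t$, so that $H_t=a+g\,x_t$. By Lemma 2.1, $L_t$ is finite on $[-1-g,\,1-g]$. Applying Lemma 2.2 and then Lemma 2.1 gives
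$$\Psi_t\ \ge\ \tfrac12\int_{-1}^1L_t(s-g)\,ds+g\,x_t\ \ge\ \Psi_{t-1}+a+g\,x_t.\tag{2}$$
The right side is $\Psi_{t-1}+H_t$. This establishes (1) and completes the proof of Theorem 1.1. ◀

### 2.1 Allowing Infinite Values

Theorem 1.1 also holds if each $f_t:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and not identically infinite. This covers, for example, confining the algorithm to a closed interval.

Some path still has finite cost up to time $t$, so $L_t$ is still finite on $[-1,1]$. The only step that needs attention is the choice of a supporting line. Inequality (2) holds for *every* line $a+gz$ below $f_t$, and such an $f_t$ is the pointwise supremum of the lines below it [9, Theorem 12.1]. Taking the supremum in (2) gives $H_t\le\Psi_t-\Psi_{t-1}$, as before.

## 3 Relation to the Fractional Algorithm

Let the $f_t$ be real-valued again, and let primes denote right derivatives. The fractional algorithm of [5] adds density $f_t''/2$ on an interval $[x_l,x_r]$ and deletes all mass outside it. If $F_{t-1}$ is the previous distribution function, then $x_l$ and $x_r$ are the points where $F_{t-1}+f_t'/2$ reaches $0$ and $1$. In terms of distribution functions, the rule is therefore
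$$F_0=\mathbf 1_{[0,\infty)},\qquad F_t=\min\bigl\{1,\ \max\{0,\ F_{t-1}+f_t'/2\}\bigr\}.\tag{3}$$

▶ **Proposition 3.1.** *The distribution $F_t$ defined by (3) has mean $x_t$.*

**Proof.** The work function $W_t(x)=\inf_y\bigl(C_t(y)+|x-y_t|\bigr)$ is convex and satisfies
$$W_0(x)=|x|,\qquad W_t(x)=\inf_z\bigl(W_{t-1}(z)+f_t(z)+|x-z|\bigr).$$
The best $z$ is the point nearest to $x$ in the closed interval where $W_{t-1}+f_t$ has a subgradient in $[-1,1]$. So $W_t'$ is $W_{t-1}'+f_t'$ truncated to $[-1,1]$, and by induction $F_t=(1+W_t')/2$.

The functions $W_t(x)-x$ and $W_t(x)+x$ are monotone. They tend to their infima $L_t(-1)$ and $L_t(1)$ as $x\to\infty$ and $x\to-\infty$, respectively. The mean is therefore
$$\int_0^\infty\bigl(1-F_t(x)\bigr)\,dx-\int_{-\infty}^0F_t(x)\,dx=\frac{W_t(0)-L_t(-1)}2-\frac{W_t(0)-L_t(1)}2=x_t .$$
◀
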